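\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\newcommand{\X}{\mathbf X}
\newcommand{\vv}{\mathbf v}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{A complexity dichotomy for higher order parametric level correlators\\ in the Gaussian unitary ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Level correlations of a GUE matrix under a Gaussian multicomponent flux are considered at the band center, in the limit of large matrices taken along any convergent subsequence. The flux values form a fixed rational pattern. The order of the correlator, the energies (resolved in exponentially narrow bins), the overall flux scale and the number of required digits are the input. If the pattern is a staircase of mutually orthogonal steps, the determinant of Kanzieper and Freilikher evaluates the correlator in polynomial time. For every other pattern, including three values of a scalar flux, the evaluation is proved to be \#P--hard under randomized reductions. Evaluating the Itzykson--Zuber integral for a ring of three matrices to a prescribed number of digits is \#P--hard as well.
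\end{abstract}
\maketitle

The levels of a chaotic or weakly disordered system move when an external parameter is varied, and after a rescaling their motion is described by random matrices. The correlator of two level densities was found by Szafer, Simons and Altshuler \cite{SA}. Supersymmetry also represents the higher correlators \cite{SLA}, but the number of integrations grows rapidly with the order. For unitary symmetry, Kanzieper and Freilikher \cite{KF} avoided this growth. They switched on the $d$ components of a Gaussian flux one after another, recognized the resulting $d+1$ Hamiltonians as an open chain of coupled matrices, and deduced from the Eynard--Mehta theorem \cite{EM} that a correlator of order $m$ is an $m\times m$ determinant. The flux values in their formula are the corners of a \emph{staircase}, by which we mean a polygonal path with mutually orthogonal steps.

Later determinantal formulas have kept this linear structure. They cover two spectra related by a general perturbation \cite{SS}, and minors of a diffusing matrix taken along space--like paths \cite{minors}. Matrices coupled in a closed loop have long been regarded as intractable \cite{EM}. To explain this it would not suffice to exclude one kind of determinant, because another formula might take its place. Counting complexity addresses all efficient formulas at once. A problem is \#P--hard if solving it allows one to count the perfect matchings of a graph, and hence the solutions of any NP problem \cite{Valiant}. This notion singles out the solvable points of the Potts model \cite{JVW,Vertigan}. The hardness result nearest to our subject is Narayanan's theorem on Littlewood--Richardson coefficients \cite{Narayanan}. We know of no such result for level correlations.

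Here we show that staircases are the exact limit of tractability. Fix any rational pattern of flux values that is not a staircase, and let the order, the energies and the overall flux scale vary. Then evaluating the limiting correlator to exponential accuracy, in the sense defined below, is \#P--hard under randomized reductions. The proof recovers a model of finite matrices from the behavior of the correlator at short distances, and then encodes a counting problem in that model.

We measure energies in units of the mean level spacing at the band center, and use the rescaled flux $\X\in\mathbb R^d$ of Ref.~\cite{KF}. The Hamiltonian is
\begin{equation}
H(\X)=B+\X\cdot\mathbf V,\qquad B=\pi^{-1}N^{1/2}V_0,\qquad \mathbf V=(V_1,\dots,V_d),
\end{equation}
where $V_0,\dots,V_d$ are independent $N\times N$ GUE matrices with weight $\exp(-\frac12\Tr V^2)$. A \emph{pattern} is a fixed set of distinct points $\X_0,\dots,\X_q\in\mathbb Q^d$. Positive constants $c,C$ depend only on the pattern, and ``poly'' denotes a polynomially bounded quantity. Take a scale $\epsilon=2^{-J}$ and integers $p_a\ge0$ with sum $m$. Form all $m$--tuples consisting of $p_a$ distinct levels of $H_a=H(\epsilon\X_a)$ for each $a$. The correlator $k_N(S)$ is the mean number of these tuples in $S\subset\mathbb R^m$.

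The levels $\lambda_i$ of each $H_a$ form a determinantal process with a projection kernel and an even density $\varrho\le C$. Therefore
\begin{equation}
\Big\langle\exp\sum_if(\lambda_i)\Big\rangle\le\exp\int(e^f-1)\varrho\,d\lambda \label{exp}
\end{equation}
for bounded $f$ of constant sign. In particular the $k_N$ are locally bounded, so along some subsequence of $N$ they converge vaguely for all $J$ and $p_a$. We fix any such subsequence and call the limit $k$. It is unchanged by rigid motions of the pattern \cite{RemarkMotion}.

To pose the \emph{evaluation problem}, fix an integer polynomial $R(n)\ge n^3$, which sets the energy resolution. The input consists of $n$ in unary, the $p_a$ with $m\le n$, an integer $0\le J\le n$, and a half--open dyadic cube $Q\subset[-1,1]^m$ of side $2^{-R(n)}$. The output is a rational number within $2^{-n}$ of $k(Q)/|Q|$. The bins spare us any assumption on the smoothness of $k$. Since $R$ is arbitrary, the hardness proved below is not caused by the averaging over $Q$.

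Suppose first that the pattern is a staircase, numbered in order, and put $T_a=\epsilon^2|\X_a-\X_0|^2$. By Ref.~\cite{KF}, $k$ has the density $\det[M_{a_ia_j}(\omega_i-\omega_j)]_{i,j=1}^m$, where $a_i$ labels the spectrum of the $i$th level and
\begin{equation}
M_{ab}(\omega)=\int_0^1\!d\lambda\,\cos(\pi\omega\lambda)\,e^{\pi^2\lambda^2(T_a-T_b)/2}
-\mathbf 1_{a<b}\,\frac{e^{-\omega^2/[2(T_b-T_a)]}}{\sqrt{2\pi(T_b-T_a)}}. \label{KF}
\end{equation}
These entries can be computed in polynomial time from power series. They and their derivatives are $O(4^n)$, so the determinant varies by at most $2^{O(n^2)-n^3}$ over $Q$. Its value at a corner of $Q$ solves the evaluation problem for all but finitely many inputs.

Any other pattern contains one of the following:
\begin{enumerate}
\item[(I)] a nondegenerate triangle with no right angle;
\item[(II)] three collinear points, or the four corners of a rectangle.
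\end{enumerate}
This is a case of Menger's theorem on line metrics \cite{Menger}, and the proof is short. Suppose that every triple is a right triangle. Let $P,P'$ be a pair at the largest distance, and put $f(Y)=|Y-P|^2$. All points lie on the sphere with diameter $PP'$. If $|Y-Z|^2=|f(Y)-f(Z)|$ for all $Y,Z$, then ordering the points by $f$ gives a staircase. If this fails for some $Y,Z$, the triangles $PYZ$ and $P'YZ$ have their right angles at $P$ and $P'$. Then $|Y-Z|^2=f(Y)+f(Z)=2f(P')-f(Y)-f(Z)$. So $YZ$ is a second diameter, and the four points form a rectangle.

From now on we keep only these three or four points, by setting $p_a=0$ for the others, and we move $\X_0$ to the origin. In case (II) the points $\X_0,\dots,\X_{q-1}$ are affinely independent, and
\begin{equation}
\X_q=\sum_{a<q}\mu_a\X_a,\qquad \sum_{a<q}\mu_a=1,\qquad \mu_a\in\mathbb Q\setminus\{0\}. \label{rel}
\end{equation}
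We take all $p_a$ equal to $p\ge2$, except that $p_q=p-1$ in case (II).

Two classical formulas will be needed. Write $D(x)=\prod_{i<j}(x_j-x_i)$ and $\Gamma_p=\prod_{j<p}j!$. The first is the integral of Harish-Chandra, Itzykson and Zuber \cite{HCIZ} over the group $U(p)$,
\begin{equation}
I(x,y)=\big\langle e^{\Tr(\diag x\;U\diag y\;U^\dagger)}\big\rangle_U=\Gamma_p\,\frac{\det[e^{x_iy_j}]}{D(x)D(y)}. \label{IZ}
\end{equation}
The second \cite{DRW} holds for a unitarily invariant random Hermitian matrix $Y$, bounded or Gaussian, and a symmetric function $f$:
\begin{equation}
\big\langle f(\spec(\diag x+Y))\big\rangle=\frac{\langle D(s)f(s)\rangle}{D(x)},\qquad s_i=x_i+Y_{ii}. \label{add}
\end{equation}
Indeed, for $f=I(\cdot,iy)$ both sides equal $I(x,iy)\langle\exp(i\sum_jy_jY_{jj})\rangle$, and the general case follows by uniqueness of the matrix Fourier transform.

The argument turns on the fact that $p$ nearly degenerate levels respond to a very small flux as the spectrum of a $p\times p$ matrix. For $p=2$ this idea is familiar from the study of avoided crossings \cite{GRMN}. Let $\vv=(v_1,\dots,v_d)$ be independent $p\times p$ GUE matrices, and put
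\begin{equation}
h_a=\diag x+\X_a\cdot\vv .
\end{equation}
Let $\kappa(S)$ be the number of tuples of levels of the $h_a$ that lie in $S$, averaged over $\vv$ and integrated over $x_1<\dots<x_p$ with weight $D(x)^2$. For $\Lambda\ge1$, let $\Omega_\Lambda$ consist of the tuples in $(-\Lambda,\Lambda)^m$ that increase strictly within each spectrum. We claim that \emph{for $J\ge(p+\Lambda)^C$ and every Borel set $S\subset\Omega_\Lambda$,}
\begin{equation}
\big|\epsilon^{-p^2}k(\epsilon S)-\gamma_p\,\kappa(S)\big|\le\epsilon^{c/p^3},\qquad
\gamma_p=\frac{(2\pi)^{p(p-1)}}{\Gamma_p^2}\det\Big[\frac1{i+j-1}\Big]_{i,j=1}^p . \label{short}
\end{equation}
It is enough to prove this for $k_N$ with $N$ large, since a bound in total variation on an open set survives the vague limit.

Consider first a single spectrum. Its $p$--level density converges locally uniformly to the sine determinant, and Eq.~(\ref{IZ}) gives
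\begin{equation}
\det\Big[\frac{\sin\pi(\omega_i-\omega_j)}{\pi(\omega_i-\omega_j)}\Big]
=\frac1{p!}\int_{[-\frac12,\frac12]^p}\big|\det[e^{2\pi i\omega_js_l}]\big|^2ds
=\gamma_pD(\omega)^2\big[1+O(p\max_j|\omega_j|)\big]. \label{sine}
\end{equation}
The last bracket is at most $1$, and $\gamma_p\le(2\pi)^{p^2}$.

Next we discard the rare samples. Diagonalize $B$ and put first the $p$ levels nearest to zero, denoted $\epsilon x_1<\dots<\epsilon x_p$. In this basis
\begin{equation}
H_a=\begin{pmatrix}\epsilon h_a&\epsilon W_a^\dagger\\ \epsilon W_a&K_a\end{pmatrix},\qquad
\Sigma_a(E)\equiv W_a^\dagger(K_a-E)^{-1}W_a .
\end{equation}
The blocks $\vv$ that enter $h_a$ are independent of $x$ and of all the $W_a,K_a$. Each $W_a$ has independent Gaussian entries and is independent of $K_a$. Put $t=J^2$ and $b=\epsilon^{1-1/(2p)}$, and require for every $a$ that
\begin{equation}
|\Tr(H_a-i)^{-1}|\le3t,\qquad \|\Sigma_a(i)\|\le t^2,\qquad \|\X_a\cdot\vv\|\le t,\qquad
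\#\big(\spec H_a\cap[-2b,2b]\big)\le p. \label{good}
\end{equation}
The first condition fails with probability at most $e^{-ct}$. To see this, apply Eq.~(\ref{exp}) to $1/(1+\lambda^2)$, and with both signs to the positive and negative parts of $\lambda/(1+\lambda^2)$, whose means cancel. By interlacing, this condition implies $|\Tr(K_a-i)^{-1}|\le4t$, and hence $\Tr(K_a^2+1)^{-1}\le4t$. For such $K_a$, Bernstein's inequality bounds all entries of $\Sigma_a(i)$ by $Ct$ outside probability $e^{-ct}$, which gives the second condition. The third also fails with probability at most $e^{-ct}$. By Eq.~(\ref{sine}) for $p+1$ levels, the fourth fails with probability at most $(Cb)^{(p+1)^2}\le C^{p^2}\epsilon^{p^2+1}$. The number of levels in $[-1,1]$ has an exponential tail, which we may cut at $t$. Thus the samples violating (\ref{good}) contribute at most
\begin{equation}
t^{Cp^2}\epsilon^{p^2+1} \label{bad}
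\end{equation}
to $k_N(\epsilon S)$. In the same way, the law of $\epsilon x$ on $\max|x_i|<\Lambda$ differs from the ordered $p$--level correlator of $B$ by a mass of at most (\ref{bad}).

Assume now (\ref{good}) and $\max|x_i|<\Lambda$; without the latter no tuple is counted. If $E\in[-1,1]$ is at distance at least $\delta\in(0,1]$ from an eigenvalue $\lambda$ of $K_a$, then $|\lambda-i|\le3|\lambda-E|/\delta$. Also $W_a^\dagger(K_a^2+1)^{-1}W_a$ is the imaginary part of $\Sigma_a(i)$. Consequently, at distance at least $\delta$ from $\spec K_a$,
\begin{equation}
\|\Sigma_a(E)\|\le Ct^2/\delta,\qquad \|\Sigma_a'(E)\|\le Ct^2/\delta^2 . \label{self}
\end{equation}
The matrix $K_a$ has at most $8t$ levels in $[-1,1]$. So we can choose $E\in[b,2b]$ with both $\pm E$ at distance at least $b/(20t)$ from its spectrum. By Eq.~(\ref{self}), the Schur complement $\epsilon h_a-E-\epsilon^2\Sigma_a(E)$ is negative definite, and it becomes positive definite when $E$ is replaced by $-E$. Hence $H_a$ has exactly $p$ more levels than $K_a$ in $(-E,E)$. The last condition in (\ref{good}) then leaves $K_a$ with no level in $(-b,b)$. For $\sigma_a(y)=\epsilon\Sigma_a(\epsilon y)$ we obtain
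\begin{equation}
\|\sigma_a(y)\|,\ \|\sigma_a'(y)\|\le\eta\equiv Ct^2\epsilon^{1/(2p)}\qquad(|y|\le4t). \label{eta}
\end{equation}
The $p$ small levels of $H_a$ are therefore the $\epsilon y_i$ determined by
\begin{equation}
y_i=\lambda_i\big(h_a-\sigma_a(y_i)\big), \label{fix}
\end{equation}
where $\lambda_i(\cdot)$ is the $i$th eigenvalue. By contraction, each of these equations has a unique solution in $[-4t,4t]$ whenever $\|h_a\|\le3t$.

Closeness of the levels does not yet give closeness in total variation, so we also compare derivatives. Condition on $x$ and all the $W_a,K_a$. Let $\Psi(\vv)\in\mathbb R^{m-p}$ list the solutions of Eq.~(\ref{fix}) for $a\ge1$, and let $\Phi(\vv)$ be the same list with $\sigma_a=0$. In case (II) one level of the last spectrum is left out; we fix its index and sum over the $p$ choices at the end. If (\ref{eta}) fails, which does not depend on $\vv$, or if some $\|h_a\|>3t$, we set $\Psi=\Phi$. This affects only discarded samples.

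Put $\rho=\eta^{1/8}$. Call $\vv_0$ \emph{regular} if all $\|\X_a\cdot\vv_0\|\le t$, all level spacings of $h_1,\dots,h_q$ are at least $\rho$, and $L=\Phi'(\vv_0)$ has a right inverse with $\|L^+\|\le1/\rho$. Consider the ball of radius $\sqrt\eta$ about a regular point, in the Hilbert--Schmidt norm. Equation~(\ref{fix}) gives
\[
dy_i=\frac{\Tr(P_i\,dh_a)}{1+\Tr P_i\sigma_a'(y_i)},
\]
where $P_i$ is the eigenprojector of $h_a-\sigma_a(y_i)$. It differs from the eigenprojector of $h_a$ at $\vv_0$ by at most $C\sqrt\eta/\rho$. Thus $\|\Psi'-L\|\le Cp\sqrt\eta/\rho$ in the ball, while $|\Psi(\vv_0)-\Phi(\vv_0)|\le Cp\eta$. Now write
\begin{equation}
\Psi(\vv)=\Phi(\vv_0)+L\big(\Theta(\vv)-\vv_0\big),\qquad
\Theta(\vv)=\vv+L^+\big[\Psi(\vv)-\Phi(\vv_0)-L(\vv-\vv_0)\big].
\end{equation}
With $\theta=Cp\,\eta^{1/4}$ we have $\|\Theta'-1\|\le\theta$ and $|\Theta(\vv)-\vv|\le2\theta\sqrt\eta$. So $\Theta$ is injective, its Jacobian is $1+O(p^2\theta)$, and it moves a fraction $O(p^2\theta)$ of the ball outside. It therefore changes the uniform law on the ball by $O(p^2\theta)$ in total variation. The same argument applies to $\Phi$, so the images of that law under $\Psi$ and $\Phi$ differ by $O(p^2\theta)$. Finally, adding to $\vv$ an independent uniform point of the ball of radius $\sqrt\eta$ changes its Gaussian law by at most $\sqrt\eta$. The total variation distance between $\Psi(\vv)$ and $\Phi(\vv)$ is thus at most
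\begin{equation}
Cp^3\eta^{1/4}+\mathrm{Prob}\{\vv\text{ is not regular}\mid x\}. \label{tv}
\end{equation}

To bound the last term, form the Gram determinant of the $\vv$--gradients of $\Tr h_a^l$ for $1\le a\le q$ and $1\le l\le p$, omitting $\Tr h_q$ in case (II). Multiply it by the discriminants of $h_1,\dots,h_q$, and call the result $\Pi$. This is a polynomial of degree at most $Cp^2$ in $x$ and in the real and imaginary parts of the entries of $\vv$. Its coefficients are rational, with a common denominator of at most $C^{p^2}$.

The polynomial $\Pi$ is not identically zero. In case (I) this holds because $h_1,h_2$ vary freely. In case (II) the matrices $h_1,\dots,h_{q-1}$ vary freely and $h_q=\sum_{a<q}\mu_ah_a$. Choose $x,\vv$ so that the spectra of $h_1,\dots,h_q$ are simple and $h_1$ has no zero entry in the eigenbasis of $h_q$. Infinitesimal conjugations of $h_1$ then move the spectrum of $h_q$ in every traceless direction and fix the other spectra, so the gradients are independent.

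The power sums used in $\Pi$ are polynomials in $x$ and $\Phi$, since the omitted level is fixed by the trace. By the chain rule, $|\Pi|\le t^{Cp^2}\rho^2$ at every irregular point with all $\|\X_a\cdot\vv\|\le t$. For $x$ uniform in $(-\Lambda,\Lambda)^p$, this event has probability at most $t^C\epsilon^{c/p^3}$ \cite{RemarkPoly}. Integrating (\ref{tv}) against (\ref{sine}) and adding (\ref{bad}), we bound the left side of Eq.~(\ref{short}) by $(\Lambda t)^{Cp^2}\epsilon^{c/p^3}$. For $J\ge(p+\Lambda)^C$ the prefactor is absorbed by decreasing $c$. This proves Eq.~(\ref{short}).

Suppose from here on that we have an oracle for the evaluation problem. \emph{Let $S\subset\Omega_\Lambda$ be a dyadic cube of side $2^{-\ell}$. Then in time $\poly(p,\Lambda,\ell)$, and with failure probability at most $2^{-\ell}$, we can find to within $2^{-\ell}$ the mean density of $\kappa$ on some subcube of $S$.} Indeed, choose an admissible $J$ with $\epsilon^{c/p^3}\le\gamma_p|S|2^{-2\ell-2}$. Choose $n\ge J+\ell+m$ with $2^{-n}\le\gamma_p\epsilon^{p^2}2^{-\ell-2}$. Split $\epsilon S$ into cubes $Q$ of side $2^{-R(n)}$ and query one at random. By Eq.~(\ref{short}), the average over $Q$ of
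\begin{equation}
\left|\frac{\epsilon^{m-p^2}}{\gamma_p}\frac{k(Q)}{|Q|}-\frac{\kappa(Q/\epsilon)}{|Q/\epsilon|}\right| \label{sample}
\end{equation}
is at most $2^{-2\ell-1}$, and Markov's inequality gives the claim. This is the only use of randomness in the reduction. Below, a factor is called \emph{known} if its modulus lies between $2^{-\poly}$ and $2^{\poly}$ and it can be computed to polynomially many digits in polynomial time. Such factors may be divided out.

We turn to case (I). The differences $h_1-h_0$ and $h_2-h_0$ are jointly Gaussian, with covariance given by the Gram matrix $G$ of $\X_1,\X_2$. Their density is a known constant times
\[
\exp\Big[-\frac12\sum_{a<b}u_{ab}\Tr(h_a-h_b)^2\Big],\qquad
u_{ab}=\frac{(\X_a-\X_e)\cdot(\X_b-\X_e)}{\det G},\quad\{a,b,e\}=\{0,1,2\}.
\]
The absence of a right angle means exactly that all three couplings $u_{ab}$ are nonzero. Let $x,y,z$ be the three spectra. The density of $\kappa$ is the product of $D(x)^2D(y)^2D(z)^2$, an explicit Gaussian factor, and the ring integral
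\begin{equation}
\mathcal T(x,y,z)=\big\langle\exp(u_{01}\Tr h_0h_1+u_{02}\Tr h_0h_2+u_{12}\Tr h_1h_2)\big\rangle , \label{ring}
\end{equation}
where the average is over independent Haar eigenvectors. As a function of $\xi=(x,y,z)$, the integral $\mathcal T$ is entire, symmetric within each spectrum, and bounded by $e^{C|\xi|^2}$.

The oracle lets us compute $\mathcal T(\xi)$ to polynomially many digits whenever $|\xi|\le\poly(p)$. For real $\xi$, we sort the spectra and perturb them slightly to make all spacings at least $2^{-\poly}$. We then apply (\ref{sample}) to a much smaller cube. This is legitimate because $\mathcal T$ and the density have gradients of at most $2^{\poly}$. For complex $\xi$, we interpolate $s\mapsto\mathcal T(\mathrm{Re}\,\xi+s\,\mathrm{Im}\,\xi)$ at $n'$ equidistant points of $[0,1]$ and put $s=i$. Hermite's remainder formula on the circle $|s|=5$ bounds the error by $Ce^{C|\xi|^2}2^{-n'}$. Errors in the data grow by a factor of at most $n'(2n')^{n'}$.

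Since no coupling vanishes, multiplying the three spectra by suitable complex constants turns $\mathcal T$ into
\begin{equation}
F(\tau)=\big\langle\exp[\Tr h_0(h_1+h_2)+\tau\Tr h_1h_2]\big\rangle
\end{equation}
for any $|\tau|=1$. The mean of $F(\tau)\tau^{-p}$ over the roots of unity of order $n'>p$ is the Taylor coefficient of $\tau^p$, up to an error $2^{\poly-n'}$. Hence this coefficient can be computed too.

For real spectra and $\tau>0$, we linearize $\exp[\frac\tau2\Tr(h_1+h_2)^2]$ with an auxiliary GUE matrix $v$. Averaging over $h_1$ and $h_2$ leaves $I(s,y)I(s,z)$ with $s=\spec(h_0+\sqrt\tau v)$. Equation~(\ref{add}) then gives
\[
e^{\tau\sum_j(y_j^2+z_j^2)/2}\,D(x)F(\tau)=\big\langle D(s)I(s,y)I(s,z)\big\rangle,\qquad s_i=x_i+\sqrt\tau g_i,
\]
with independent standard normal $g_i$. Both sides are entire in the spectra. Choose $z_j=2\pi(j-\frac{p+1}2)$ and $y_j=iz_j$. The exponential prefactor disappears, the determinants in Eq.~(\ref{IZ}) are of Vandermonde type, and
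\begin{equation}
D(x)F(\tau)=\Big\langle\prod_{i<j}\psi\big(x_j-x_i+\sqrt\tau(g_j-g_i)\big)\Big\rangle,\qquad
\psi(s)=\frac{\sin\pi s\,\sinh\pi s}{\pi^2s}. \label{psi}
\end{equation}

The function $\psi$ has simple zeros on $\mathbb Z\cup i\mathbb Z$ and no others, which allows us to write a graph into the spectrum $x$. Take a simple cubic bipartite graph with vertices $1,\dots,\nu$ on each side, and let $p=3\nu$. Assign the eigenvalue $x=a+ib$ to the edge joining the left vertex $a$ to the right vertex $b$. At $\tau=0$, a factor in Eq.~(\ref{psi}) vanishes exactly when its two edges meet. There are $2p$ such factors. The coefficient of $\tau^p$ in $F$ is therefore a known factor, built from $D(x)$ and nonzero values of $\psi$ and $\psi'$, times
\begin{equation}
Z=\Big\langle\prod_{\text{vertices}}D(g_e,g_{e'},g_{e''})\Big\rangle , \label{Z}
\end{equation}
where $e<e'<e''$ are the edges at a vertex. Each factor is a determinant with rows $(1,g,g^2-1)$. These three polynomials are orthogonal, with squared norms $1,1,2$. So $Z/2^\nu$ is the complete contraction of Levi-Civita tensors $\varepsilon_{ijl}$ placed at the vertices, which is Penrose's evaluation of the graph \cite{Penrose}. It is an integer, and we obtain it exactly by rounding.

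Consider now a directed graph with two arcs entering and two leaving each vertex. Pairing the entering arcs with the leaving arcs at every vertex splits the graph into circuits. Put
\[
\mathcal C(\zeta)=\sum_{\text{pairings}}\zeta^{\,\text{number of circuits}}.
\]
For the directed medial graph of a connected plane graph with Tutte polynomial $T$, Martin's identity \cite{Martin} reads $\mathcal C(\zeta)=\zeta\,T(\zeta+1,\zeta+1)$. Vertigan's theorem \cite{Vertigan} states that computing $T(\alpha,\beta)$ for planar graphs, at a fixed rational point, is \#P--hard unless $(\alpha-1)(\beta-1)\in\{1,2\}$ or $\alpha=\beta=\pm1$. Thus $\mathcal C(-3)$ is \#P--hard, a fact also exploited by Mertens and Moore \cite{MM}. We may assume that there are no loops or parallel arcs. Suppressing a vertex with a loop extracts a factor $\zeta+1$, merging the ends of two parallel arcs extracts a factor $2$, and a circle with no vertices contributes $\zeta$.

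Split each vertex into an entrance and an exit joined by a new edge. The result is a simple cubic bipartite graph. Contraction along a new edge gives $\sum_e\varepsilon_{ije}\varepsilon_{i'j'e}=\delta_{ii'}\delta_{jj'}-\delta_{ij'}\delta_{ji'}$, which is the difference of the two pairings. Each circuit contributes a factor $3$, and switching one pairing changes the number of circuits by $\pm1$. Hence
\begin{equation}
Z=\pm2^\nu\,\mathcal C(-3), \label{caseI}
\end{equation}
where the sign is read off from any one pairing. This settles case (I).

In case (II), Eq.~(\ref{rel}) gives $h_q=Y_0+\dots+Y_{q-1}$ with $Y_a=\mu_ah_a$. Let $P$ be the density of $p-1$ levels of this sum when the spectra of the $Y_a$ are given and their eigenvectors are independent and Haar distributed. For two terms, $P$ is the probability density of Horn's problem \cite{Zuber}. It is homogeneous, so we may shrink all spectra by a common factor $2^{-\poly}$. The Gaussian density of $h_1,\dots,h_{q-1}$ is then constant to as many digits as we need. To that relative accuracy, the density of $\kappa$ is $P$ times a known constant and the squared Vandermonde determinants of the $Y_a$. Thus (\ref{sample}) gives access to $P$ on any box where $P$ and these determinants are nearly constant.

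Our choice of spectra is a continuous version of the two--row construction in Ref.~\cite{Narayanan}. Let $p\ge3$, let $w_1,\dots,w_p$ be positive integers with sum $w$, let $1<r<w-1$, and let $\vartheta$ be exponentially small. Give $Y_0$ the spectrum $x_j=10jw$, and give $Y_1$ the spectrum
\[
z_1=\tfrac12(w+r),\qquad z_2=\tfrac12(w-r),\qquad z_j=\vartheta/j\quad(j\ge3).
\]
For a rectangle, give $Y_2$ the spectrum $\vartheta/j$, $1\le j\le p$. We observe the levels $y_j=x_j+w_j$, $j<p$, and let all arguments vary in a box of side $\vartheta^2$. Apply Eq.~(\ref{add}) to $Y=h_q-Y_0$. Since $\|Y\|\le2w$, the vector $s$ is already ordered, and the observed levels can only be the lowest $p-1$. So $P$ equals $D(y)/D(x)$, with $y_p$ fixed by the trace, times the density of $(Y_{jj})_{j<p}$ at $(y_j-x_j)_{j<p}$.

The eigenvalues of the upper left $j\times j$ corners of $Y_1$, $j<p$, are uniformly distributed on the polytope of interlacing arrays with top row $z$ \cite{Baryshnikov}. Its volume is $|D(z)|/\Gamma_p$, and the row sums are the partial sums of the diagonal. Let $\alpha_j\ge\beta_j$ be the two largest entries in row $j$, with $\beta_1=0$. The remaining entries are $O(\vartheta)$, and form an interlacing array with top row $z_3,\dots,z_p$. Fix them and the diagonal of $Y_1$. This determines each $\alpha_j$ in terms of $\beta_j$. The variables $\beta_2,\dots,\beta_{p-1}\in[-1,w]$ are then subject to $O(p)$ linear inequalities, each involving one or two of them with coefficients $\pm1$. Setting $\vartheta=0$ moves these inequalities by $O(p\vartheta)$, and so changes the volume by at most $2^{\poly}\vartheta$. The same bound covers the shift of the diagonal by $Y_2$.

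At $\vartheta=0$, the inequalities for $r_j=\alpha_j-\beta_j$ become
\[
|r_{j+1}-w_{j+1}|\le r_j\le r_{j+1}+w_{j+1},\qquad r_1=w_1,\quad r_p=r,
\]
which are the conditions on the diagonals of a polygon \cite{polygons}. Let $\mathcal V_p(r)$ be the volume of their solution set. We have shown that, throughout the box, $P$ is a known factor times $\mathcal V_p(r)+O(2^{\poly}\vartheta)$, where the exponent does not depend on $\vartheta$. Hence the oracle yields $\mathcal V_p(r)$ to polynomially many digits.

Extend the $\mathcal V_j$ to odd functions of $r$. Then $\mathcal V_1(r)=\delta(r-w_1)-\delta(r+w_1)$, and $\mathcal V_{j+1}(r)$ is the integral of $\mathcal V_j$ from $r-w_{j+1}$ to $r+w_{j+1}$. Differentiating $p-1$ times gives
\begin{equation}
\frac{d^{p-1}\mathcal V_p}{dr^{p-1}}=-\sum_{A\subset\{1,\dots,p\}}(-1)^{p-|A|}\,\delta\Big(r-w+2\sum_{j\in A}w_j\Big). \label{caseII}
\end{equation}
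Between consecutive integers, $\mathcal V_p$ is thus a polynomial of degree at most $p-2$. As in the volume reduction of Dyer and Frieze \cite{DF}, its pieces count subset sums.

Given a graph with $p-1$ edges and vertices numbered $0,1,2,\dots$, assign to the edge $\{a,b\}$ the weight $p^a+p^b$. Put $w_*=\sum_ap^a$, summed over the vertices, and add a last weight $w_p=2w_*+1$. Sums of edge weights produce no carries in base $p$. So the subsets of weight $w_*$ are exactly the perfect matchings, and they all have the same size. By Eq.~(\ref{caseII}), their number is the absolute value of the jump of the $(p-2)$th derivative of $\mathcal V_p$ at $r=w-2w_*$. Interpolation at $p-1$ equidistant points inside each adjacent unit interval, followed by rounding, finds this integer. Counting perfect matchings is \#P--hard \cite{Valiant}, which settles case (II).

Both reductions make polynomially many calls to (\ref{sample}), each with exponentially small failure probability. Equations~(\ref{KF}), (\ref{short}), (\ref{caseI}) and (\ref{caseII}) therefore establish our main result.

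\emph{Fix a pattern in $\mathbb Q^d$, a subsequential limit $k$, and an integer polynomial $R(n)\ge n^3$. If the pattern can be ordered into a staircase, the evaluation problem is solvable in polynomial time. Otherwise it is \#P--hard under randomized polynomial--time Turing reductions, and so it has no polynomial--time algorithm unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$.}

Three consequences deserve mention. (i) A staircase in $\mathbb R^d$ has at most $d+1$ corners, so every rational pattern of $d+2$ flux values is hard. The number of spectra treated in Ref.~\cite{KF} is in this sense the largest possible. In particular, a scalar flux is tractable at two values and hard at any three rational values. (ii) Unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$, the density of $k$ for a rational pattern other than a staircase is not a determinant or Pfaffian of polynomial size whose entries are computable in polynomial time and bounded, together with their first derivatives, by $2^{\poly(n)}$. For a large enough $R$, such a formula would solve the evaluation problem just as Eq.~(\ref{KF}) does. (iii) The passage from Eq.~(\ref{ring}) to Eq.~(\ref{caseI}) involves neither randomness nor a large--$N$ limit. For any fixed nonzero rational couplings, computing the ring integral to a prescribed number of digits is thus \#P--hard under deterministic reductions, even for real spectra of size polynomial in $p$. If one coupling vanishes, it is a product of two factors of the form (\ref{IZ}).

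To summarize, we have classified the rational flux patterns for which the parametric GUE correlators of all orders can be evaluated efficiently to exponential accuracy. Under a standard complexity assumption, they are precisely those covered by the open matrix chain. The obstruction lies at short distances, where the universal correlator contains either the ring integral or the density of Horn's problem. The proof uses exponentially small flux scales and high accuracy. It leaves open the cost of a rough approximation, and the cost of evaluation at one fixed scale.

\begin{thebibliography}{99}
\bibitem{RemarkMotion} Orthogonal maps of $\mathbb R^d$ preserve the law of $\mathbf V$. To move the origin to $\mathbf Y$, rotate $(V_0,\mathbf V)$ through an angle $O(N^{-1/2})$ so that the new $V_0$ is proportional to $H(\mathbf Y)$. In the new variables, $H(\X)=[1+O(N^{-1})][H'(\X-\mathbf Y)+O(N^{-1})\cdot\mathbf V']$. With probability tending to one, the levels in a bounded window therefore differ from those of $H'(\X-\mathbf Y)$ by $O(N^{-1/2})$. Equation~(\ref{exp}) supplies uniform integrability, so the vague limits agree.
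\bibitem{RemarkPoly} Let $\Pi$ be a nonzero integer polynomial of degree at most $n_0$ in independent variables whose densities are at most $1$. Then $\mathrm{Prob}\{|\Pi|<\delta^{n_0}\}\le2n_0\delta$ for $\delta\le1$. Indeed, let $\Pi$ have degree $n_1$ and leading coefficient $\Pi_1$ in its first variable. Then $|\Pi|\ge|\Pi_1|\delta^{n_1}$ unless that variable is within $\delta$ of a root, which has probability at most $2n_1\delta$. Repeat with $\Pi_1$ until a nonzero integer remains. In the text this is applied after clearing denominators.
\end{thebibliography}

\end{document}
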